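# Where the Feature Trajectory Goes: Ostwald Ripening in Overparameterized Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

With the $\ell_{1,2}$ regularizer, the objective of an infinitely wide convolutional neural network (CNN) is convex in its feature distributions, and training appears to move these distributions along a fixed trajectory. We ask where this trajectory goes when the activation is ReLU. We show that it has no optimal distribution to reach, and we identify what takes the place of convergence: small channels dissolve while large ones grow, like droplets in Ostwald ripening.

For any dataset and any number $L$ of hidden layers, the number of live channels at every local minimizer is bounded independently of the width. The time-averaged excess objective of gradient flow is at least of order $t^{-L/(L+1)}$, and this exponent is sharp. For CNNs with one-dimensional features we find the exact long-time behavior. The live fraction is asymptotic to $(1-\gamma)/t$, where $\gamma$ is the extreme-value index of the initializer, and the live features approach a generalized Pareto profile. For steepest descent in the feature distributions with $L\ge2$, there is a phase transition at $\gamma=-1/(2L-2)$. Gaussian features always approach the optimal loss, whereas small uniform features collapse to the zero network.

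## 1 Introduction

Feature distributions give a simple description of wide networks whose parameters look unrelated. Gu, Zhang, Fang, Lee and Zhang [1] compared trained CNNs by grafting one onto another, and found that independent runs follow the same path of feature distributions. They also reported that uniform and normal initializers lead to the same end point. To explain this, they showed that the $\ell_{1,2}$-regularized objective of a continuous CNN is convex in the feature distributions, building on [2].

Their convergence argument assumes that training reaches a limit. It is therefore natural to ask what this limit is for ReLU, the activation used in their experiments. We have not found this question in the literature.

A short computation suggests the answer. For one hidden layer with scalar kernels $w$ and output weights $u$, the regularizer is $(\int|w|)^2+\int u^2$. ReLU allows each channel to be rescaled with its contribution $V=|uw|$ held fixed. By Hölder's inequality, the best rescaling costs
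$$2\Big(\int V^{2/3}\Big)^{3/2}.$$
If $V$ is the volume of a droplet, then $V^{2/3}$ is proportional to its surface area. The loss prescribes the total volume and the regularizer charges for surface. Droplets governed by such an energy coarsen, with the large ones consuming the small ones.

In this paper we make this picture precise. For arbitrary ReLU CNNs and datasets, we prove that every local minimizer has a bounded number of live channels, and that a continuous CNN has no nonzero local minimizer (Section 4). In the same generality, we prove a sharp limit on the speed of training (Section 5.1). We then consider CNNs with one-dimensional features, where we prove that coarsening takes place and compute its rates, constants and profiles (Sections 5.2–5.4). The extreme tail of the initializer is never forgotten. It selects the shape of the feature distribution, it can select the predictor, and it can decide whether a deep network learns at all.

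**Notations.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ of an array are entrywise, and $\|\cdot\|$ is the $L^2$ norm of parameters. The relation $a\sim b$ means $a/b\to1$. The mean pixel value of an image $x$ is $\operatorname{avg}(x)$.

## 2 Related Work

### 2.1 Landscapes of Regularized Wide Networks

**Convex reformulations** Convexity in the feature distributions is developed in [1, 2, 3]. For shallow networks, Chizat and Bach [4] give conditions under which a convergent mean-field flow has an optimal limit. These results do not describe a flow that fails to converge. Our results are consistent with the convexity theorem of [1], which does not assert that a minimizer exists.

**Number of active neurons** For deep networks with weight decay and $N$ samples, Jacot et al. [5] show that $N(N+1)$ neurons per layer suffice to represent a minimum. Minimizers with arbitrarily many active neurons also exist in that setting, because neurons can be split at no cost. For shallow networks with explicitly nonconvex penalties, Pieper and Petrosyan [6] bound the size of every local solution, and Nakhleh and Nowak [7] bound that of every global one. Our bound holds for all local minimizers at every depth, although the penalty is convex both in the weights and in the feature distributions. Our proofs use the standard rescaling argument [8] and the balance law for homogeneous networks [9].

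### 2.2 Coarsening

The mean-field theory of Ostwald ripening is due to Lifshitz, Slyozov and Wagner [10]. Its dependence on the tail of the initial data was established by Carr and Penrose [11], for a model with affine characteristics, and by Niethammer and Pego [12]. We borrow the use of affine characteristics from [11]. The limiting profiles are the classical excess laws of extreme-value theory [13]. Time-averaged bounds on coarsening rates originate with Kohn and Otto [14], and were adapted to mean-field models by Dai and Pego [15].

To our knowledge, the derivation of ripening from network training is new. So are the depth-dependent exponent and the collapse transition, which come from the coupling between layers.

## 3 Basics

We use the architecture and objective of [1], and treat discrete and continuous CNNs together. Layer $\ell$ has a probability space of channels $(\mathcal Z_\ell,\rho_\ell)$, always with the uniform measure. The input space is $\mathcal Z_0=[C]$. For $\ell\in[L]$, we take $\mathcal Z_\ell=[m_\ell]$ in a *discrete* CNN and $\mathcal Z_\ell=[0,1]$ in a *continuous* CNN.

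The parameters $\theta=(w_1,\dots,w_L,u)$ are square integrable. Here $w_\ell(z,z')$ is a convolution kernel and $u(z)\in\mathbb R^K$. Let $f_0(z)$ collect channel $z$ of all $N$ training images, and define
$$g_\ell(z)=\int f_{\ell-1}(z')*w_\ell(z,z')\,d\rho_{\ell-1}(z')\in\mathbb R^{d_\ell},\qquad f_\ell(z)=h_\ell(g_\ell(z)).$$
The map $h_\ell$ is ReLU, optionally followed by max or average pooling. A fully connected layer is a layer with one pixel. At the top, $f_L(z)\in\mathbb R^N$, and the output is $f=\int f_L(z)u(z)^\top d\rho_L(z)$.

For $\lambda>0$, the objective is
$$Q=J(f)+\lambda R,\qquad R=\sum_{\ell=1}^L R_\ell+\|u\|^2,\tag{1}$$
where
$$R_\ell=\int c_\ell^2\,d\rho_{\ell-1},\qquad c_\ell(z')=\int\|w_\ell(z,z')\|_1\,d\rho_\ell(z).$$
The loss $J\ge0$ is continuously differentiable. Let $J_*$ be its infimum over the outputs of continuous CNNs, which include those of discrete CNNs. We assume $J_*<J(0)$, so that there is something to learn. A channel is *live* if its incoming weights are not almost everywhere zero.

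A *gradient flow* is a locally absolutely continuous curve satisfying $\dot\theta=-\frac1{2\lambda}\nabla Q$ at almost every time. The $L^2$ gradient is computed by back-propagation, with any choice of subgradients at the kinks.

## 4 Landscape Characterization

We first describe the points at which training could stably stop. Put $D_L=NK$ and $D_\ell=d_{\ell+1}D_{\ell+1}$ for $\ell<L$. These numbers do not depend on the widths or on $\lambda$.

**Theorem 1.** *Let $\theta$ be a local minimizer of $Q$ in the $L^2$ topology.*

1. *In a discrete CNN, layer $\ell\ge2$ has at most $D_\ell$ live channels, and layer $1$ has at most $D_1+C$.*
2. *In this bound, $D_\ell$ can be replaced by $NK$ if every $h_{\ell'}$ with $\ell'>\ell$ is differentiable at the pre-activations of its live channels.*
3. *In a continuous CNN, $\theta=0$.*

Approximate minimizers must concentrate as well. When $f\neq0$, we measure the effective fraction of channels used in layer $\ell$ by
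$$P_\ell=\frac{\big(\int\|f_\ell\|_\infty\,d\rho_\ell\big)^2}{\int\|f_\ell\|_\infty^2\,d\rho_\ell}\in(0,1].$$

**Proposition 1.** *For continuous CNNs, $\inf Q=J_*$ and the infimum is not attained. Along every sequence of networks with $Q\to J_*$,*
$$P_1\cdots P_L=O\big((Q-J_*)^{L+1}\big).$$
*If some discrete CNN attains $J_*$, then the minimum of $Q-J_*$ over CNNs with all hidden widths equal to $m$ is $\Theta(m^{-L/(L+1)})$.*

**Discussion:** The convexity in [1] concerns changing *how many* channels carry a feature. Parameters can also change *how much* each channel carries, and the proof of Theorem 1 shows that the regularizer is concave along suitable changes of this kind. Thus the same objective is convex in one description, yet drives all but boundedly many channels to zero.

## 5 Trajectory Characterization

### 5.1 A Speed Limit

**Theorem 2.** *Every gradient flow of a discrete or continuous CNN satisfies*
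$$\frac1T\int_0^T\big(Q(\theta(t))-J_*\big)\,dt\ \ge\ c\,T^{-L/(L+1)}\qquad(T\ge1).$$
*The constant $c>0$ is independent of the widths, and depends on the initialization only through an upper bound on $\|\theta(0)\|$.*

*The exponent is sharp. For every $L$ there are a dataset and a constant $c'$ such that, for each $T\ge1$, some gradient flow with $\|\theta(0)\|^2=L$ has average at most $c'T^{-L/(L+1)}$.*

In particular, at width $m$ the averaged objective needs time $\Omega(m)$ to reach the optimal order $m^{-L/(L+1)}$.

### 5.2 CNNs with One-Dimensional Features

For the rest of this section, the training images have one channel and each has mean zero. The first layer uses $1\times1$ kernels and global average pooling. Any later layers are fully connected, $K=1$, and $J$ is the mean squared error.

Let $\alpha_i=\operatorname{avg}((x_i)_+)=\operatorname{avg}((-x_i)_+)$. A first-layer kernel $w$ produces the feature $|w|\alpha$, so every hidden feature is a multiple of $\alpha$. We assume that the data are scaled so that $\frac1N\sum\alpha_i^2=\frac1N\sum\alpha_iy_i=1$. Writing the output as $F\alpha$, we have
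$$J=J_*+(1-F)^2.$$

Initializers will be classified by their tails. Let $\xi>0$ have finite variance and a bounded density $\varphi$. Suppose that $\varphi$ is continuous and positive on $(0,\omega)$ and vanishes beyond $\omega\le\infty$. Define
$$\mu_0(\zeta)=\mathbb P(\xi>\zeta),\qquad \mu_j(\zeta)=\mathbb E(\xi-\zeta)_+^j\quad(j=1,2).$$
We say that $\xi$ has *tail index* $\gamma<1/2$ if it satisfies the von Mises condition
$$\varphi\mu_1/\mu_0^2\to1/(1-\gamma)\qquad\text{as }\zeta\uparrow\omega.\tag{2}$$
The absolute value of a Gaussian has $\gamma=0$. That of a centered uniform or symmetrically truncated Gaussian variable has $\gamma=-1$.

Let $G_\gamma$ be the generalized Pareto law with tail $\big(1+\frac{\gamma x}{1-\gamma}\big)_+^{-1/\gamma}$ for $x\ge0$, read as $e^{-x}$ when $\gamma=0$. We say that a layer *ripens with index $\gamma$* if, as $t\to\infty$:

- its fraction of live channels is asymptotic to $(1-\gamma)/t$;
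- the magnitudes of its live features, divided by their mean, converge in law to $G_\gamma$.

### 5.3 Gradient Flow in Parameter Space

Let $L=1$, $M=\int|w|\,d\rho_1$ and $r=(1-F)/\lambda$. The gradient flow is
$$\frac{d}{dt}|w|=ru-M\quad(w\ne0),\qquad \dot u=r|w|-u.\tag{3}$$
We take the solution in which a kernel stays at zero once it arrives there. This corresponds to the usual choice of the subgradient $0$ at the kinks.

**Theorem 3.** *Consider a continuous CNN with any $\lambda>0$. Suppose that $u(0)=0$ and that $|w(0)|$ has tail index $\gamma$. Then the hidden layer ripens with index $\gamma$, and*
$$\|w(t)\|^2\sim2\sqrt{\frac{t}{3-4\gamma}},\qquad Q-J_*\sim\frac{\lambda(5-8\gamma)}{2\sqrt{3-4\gamma}}\;t^{-1/2}.$$

| Initializer | Live fraction | Profile | $\lim\sqrt t\,(Q-J_*)/\lambda$ |
|---|---|---|---|
| Gaussian | $1/t$ | exponential | $5/(2\sqrt3)$ |
| Uniform | $2/t$ | uniform on $[0,2]$ | $13/(2\sqrt7)$ |

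Both feature distributions converge weakly to the point mass at zero, while their second moments diverge. The channels that carry the prediction keep different laws forever. The tail also controls predictions away from the training set.

**Corollary 1.** *Let $u(0)=0$, and let $x$ be any test image, not necessarily of mean zero. Write $A_\pm=\operatorname{avg}((\pm x)_+)$.*

1. *For a continuous CNN with $w(0)$ distributed as $\mathcal N(\varepsilon,1)$, the prediction converges to $A_+$ if $\varepsilon>0$, to $A_-$ if $\varepsilon<0$, and to $(A_++A_-)/2$ if $\varepsilon=0$.*
2. *At any finite width $m>\lambda^2$, with independent $\mathcal N(0,1)$ kernels, almost surely only the channel with the largest $|w(0)|$ survives. The prediction converges to $(1-\lambda/\sqrt m)A_\pm$, and each sign has probability $1/2$.*

**Discussion:** At every width $m>\lambda^2$, two independent runs end with opposite signs with probability $1/2$. The hidden layer of one then vanishes on all nonnegative images, so no graft can reproduce the other network on them. The limits of large width and long time do not commute.

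### 5.4 Steepest Descent in Feature Distribution Space

Gu et al. suggest that training effectively operates on the feature distributions. In our class, such a flow can be written down and solved at every depth.

Write the features of layer $\ell$ as $v\alpha$, and let $p_\ell$ be the law of $v\ge0$. In layers $\ell\ge2$ we use only channels with nonnegative pre-activation, since the others output zero. Put $M_\ell=\int v\,dp_\ell$, $S_\ell=\int v^2dp_\ell$ and $S_0=1$.

Cauchy–Schwarz gives $M_\ell^2\le R_\ell S_{\ell-1}$, with equality for the weights $w_\ell(v,v')=vv'/S_{\ell-1}$. The optimal output weights are $u=v/(\lambda+S_L)$. Minimizing (1) for given feature distributions therefore yields the convex functional
$$\mathcal Q(p)=J_*+\lambda\Big(\sum_{\ell=1}^L\frac{M_\ell^2}{S_{\ell-1}}+\frac1{\lambda+S_L}\Big),\qquad\text{with }F=\frac{S_L}{\lambda+S_L}.\tag{4}$$

We measure a displacement $dv$ by the smallest $L^2$ change in incoming weights that produces it, which is $|dv|/\sqrt{S_{\ell-1}}$. The next layer is regrafted so that its features are unaffected. Steepest descent of $\mathcal Q/(2\lambda)$ in this metric moves each feature, until it reaches zero, by
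$$\dot v=\kappa_\ell v-M_\ell,\qquad \kappa_\ell=\frac{S_{\ell-1}M_{\ell+1}^2}{S_\ell^2}\ \ (\ell<L),\qquad\kappa_L=\frac{S_{L-1}}{(\lambda+S_L)^2}.\tag{5}$$

**Theorem 4.** *Suppose that all initial laws $p_\ell(0)$ have tail index $\gamma$. Under (5), every layer ripens with index $\gamma$. Moreover:*

1. *If $2\gamma(L-1)>-1$, or if $\mathcal Q(p(0))<J(0)$, then*
$$\mathcal Q-J_*\sim\lambda\,\frac{\pi_0+\dots+\pi_L}{(\pi_0\cdots\pi_L)^{1/(L+1)}}\Big(\frac{1-2\gamma}{2t}\Big)^{L/(L+1)},\qquad\pi_\ell=\prod_{j=1}^{\ell}\Big(1+\frac{j}{(L+1)(1-2\gamma)}\Big).$$
2. *If $2\gamma(L-1)<-1$ and the initial features are multiplied by a sufficiently small positive constant, then $F(t)\to0$.*

**Discussion:** With two or more hidden layers, Gaussian feature magnitudes approach the optimal loss from every initial scale. Uniform or truncated Gaussian magnitudes of small scale approach the zero predictor. All of these flows descend the same convex functional (4). For $L=1$, the constant in Theorem 4 agrees with the one in Theorem 3.

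## 6 Conclusions

For ReLU CNNs with the $\ell_{1,2}$ regularizer, the feature trajectory has no optimal end point. Local minimizers use boundedly many channels, and progress toward the infimum obeys a sharp power-law bound. These statements hold for every depth and dataset.

We have proved self-similar ripening only for one-dimensional features: for the parameter flow when $L=1$, and for the feature flow at every depth. Whether the parameter flow ripens on general data remains open. Our results concern long times and do not contradict the finite-time experiments of [1].

# Appendix

Sections A and B prove the results for general CNNs. Section C contains a lemma on tails. Sections D and E apply it to the parameter flow and the feature flow.

## A Proof for Theorem 1

**Step 1: balance.** For a channel $z$ of layer $\ell$, define
$$I_\ell(z)=\int c_\ell(z')\|w_\ell(z,z')\|_1\,d\rho_{\ell-1}(z').$$
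Let $O_\ell=c_{\ell+1}^2$ for $\ell<L$, and let $O_L(z)$ be the squared Euclidean norm of $u(z)$.

For a bounded function $\eta$, multiply the incoming weights of $z$ by $e^{\epsilon\eta(z)}$ and its outgoing weights by $e^{-\epsilon\eta(z)}$. The output is unchanged, and the derivative of $R$ at $\epsilon=0$ is $2\int\eta(I_\ell-O_\ell)$. Hence every local minimizer satisfies
$$I_\ell=O_\ell\quad\text{a.e., for all }\ell\in[L].\tag{6}$$

**Step 2: concavity.** Let $\eta$ be bounded and supported on the live channels of layer $\ell$. Define $\theta_\epsilon$ by multiplying both the incoming and the outgoing weights of $z$ by $s(z)=\sqrt{1+\epsilon\eta(z)}$.

**Lemma 1.** *Let $E$ be a linear space of such functions $\eta$, modulo null sets. Suppose that for each $\eta\in E$, the output of $\theta_\epsilon$ is constant for small $|\epsilon|$. Then $\dim E\le C$ if $\ell=1$, and $E=\{0\}$ if $\ell\ge2$.*

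*Proof.* Expand $c_\ell^2$ as a double integral, and use $2s_1s_2=s_1^2+s_2^2-(s_1-s_2)^2$. This gives
$$R(\theta_\epsilon)=R(\theta)+\epsilon\int\eta(I_\ell+O_\ell)\,d\rho_\ell-\Gamma(\epsilon),$$
where
$$\Gamma(\epsilon)=\frac12\iiint\big(s(z_1)-s(z_2)\big)^2\|w_\ell(z_1,z')\|_1\|w_\ell(z_2,z')\|_1\,d\rho_\ell\,d\rho_\ell\,d\rho_{\ell-1}\ge0.$$
Local minimality, applied at $\epsilon$ and $-\epsilon$, forces $\Gamma(\pm\epsilon)=0$ and $Q(\theta_\epsilon)=Q(\theta)$.

Since $\Gamma=0$, for almost every $z'$ with $c_\ell(z')>0$ the function $\eta$ equals a constant $\bar\eta(z')$ almost everywhere on $\{z:w_\ell(z,z')\ne0\}$. Every live channel has incoming weights, so the linear map $\eta\mapsto\bar\eta$ is injective. For $\ell=1$ this gives $\dim E\le C$.

Let $\ell\ge2$. For small $\epsilon\neq 0$, the point $\theta_\epsilon$ is also a local minimizer, because it is close to $\theta$ and has the same objective. It has the same $I_{\ell-1}$ as $\theta$, while $O_{\ell-1}=c_\ell^2$ is multiplied by $1+\epsilon\bar\eta$. Applying (6) at both points gives $\bar\eta=0$, and so $\eta=0$. ∎

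**Step 3: counting.** For $\ell<L$, the perturbation changes $g_{\ell+1}$ by exactly $\epsilon\Lambda\eta$, where
$$\Lambda\eta=\int\eta(z)\,f_\ell(z)*w_{\ell+1}(\cdot,z)\,d\rho_\ell(z).$$
For $\ell=L$, it changes the output by $\epsilon\Lambda\eta$, where $\Lambda\eta=\int\eta f_Lu^\top d\rho_L$. In both cases Lemma 1 applies to $\ker\Lambda$.

The rank of $\Lambda$ is at most $NK$ when $\ell=L$. Otherwise it is at most $d_{\ell+1}$ times the number of live channels in layer $\ell+1$. Rank–nullity and downward induction prove (1).

A piecewise linear map is affine near any point where it is differentiable. Under the hypothesis of (2), the final output therefore changes, for small $\epsilon$, by a linear function of $\epsilon\eta$ with values in $\mathbb R^{N\times K}$. Applying Lemma 1 to its kernel proves (2).

In a continuous CNN, a live set of positive measure supports an infinite-dimensional space of functions $\eta$. Hence layer $L$ has a null live set. Then $\Lambda=0$ in layer $L-1$, and induction shows that every $w_\ell$ vanishes. Finally, (6) gives $u=0$. ∎

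## B Proofs for Proposition 1 and Theorem 2

Put $\delta=(J(0)-J_*)/2$. By continuity there is $b>0$ such that
$$Q-J_*\le\delta\quad\Longrightarrow\quad\|f\|_\infty\ge b.\tag{7}$$
Also $\lambda R\le Q-J_*$. Write $B_\ell=\int\|f_\ell\|_\infty^2\,d\rho_\ell$. Since ReLU and pooling do not increase the supremum norm,
$$\|f_\ell(z)\|_\infty\le\int\|w_\ell(z,z')\|_1\|f_{\ell-1}(z')\|_\infty\,d\rho_{\ell-1}(z'),\qquad\|f\|_\infty^2\le\|u\|^2B_L.\tag{8}$$

### B.1 Proposition 1

Given a network and $s\in(0,1)$, compress every hidden channel space into $[0,s]$, and give the remaining channels zero weights. Multiplying $w_2,\dots,w_L,u$ by $1/s$ restores the output. This multiplies $R_1$ by $s^2$, each other $R_\ell$ by $s$, and $\|u\|^2$ by $1/s$.

The product of these $L+1$ factors is $s^L$. Rescaling the layers by positive constants with product one makes each factor equal to $s^{L/(L+1)}$, without changing the output. Letting $s\to0$ shows that $\inf Q=J_*$. A minimizer would have $R=0$, hence $f=0$, which contradicts $J(0)>J_*$.

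Next, integrate (8) over $z$ and apply Cauchy–Schwarz. This gives $P_\ell B_\ell\le R_\ell B_{\ell-1}$, so
$$\|f\|_\infty^2\prod_\ell P_\ell\le B_0\|u\|^2\prod_\ell R_\ell\le B_0\Big(\frac R{L+1}\Big)^{L+1}.$$
Together with (7), this proves the bound on $\prod_\ell P_\ell$.

At width $m$ we have $P_\ell\ge1/m$, which gives the lower bound on $\min Q-J_*$. For the upper bound, apply the compression with $s=m_0/m$ to a network of width $m_0$ that attains $J_*$. ∎

### B.2 Theorem 2

Any Jacobian that back-propagation assigns to $h_\ell$ at $g$ maps $g$ to $h_\ell(g)$. Consequently $\langle\nabla_{w_\ell}J,w_\ell\rangle=\langle\nabla_uJ,u\rangle$. Also $\langle\nabla R_\ell,w_\ell\rangle=2R_\ell$. Writing $U=\|u\|^2$, we obtain
$$\frac d{dt}\big(\|w_\ell\|^2-U\big)=2U-2R_\ell.\tag{9}$$
Let $H(t)=\int_0^t(Q-J_*)$. Then $U\le H'/\lambda$, and (9) gives
$$\|w_\ell\|^2\le\|\theta(0)\|^2+U+2H/\lambda.$$
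By (8) and Cauchy–Schwarz, $\|f\|_\infty^2\le C_1U\prod_\ell\|w_\ell\|^2$, where $C_1$ depends only on the data and the kernel sizes. Whenever $H'\le\delta$, (7) therefore yields
$$b^2\le\frac{C_1H'}{\lambda}\Big(\|\theta(0)\|^2+\frac{\delta+2H}{\lambda}\Big)^L.$$
Thus $H'\ge c_1(1+H)^{-L}$ at all times, for some $c_1\in(0,\delta]$. Integration gives $H(T)\ge(1+(L+1)c_1T)^{1/(L+1)}-1$, which proves the lower bound.

For sharpness, use the class of Section 5.2 at width $m$, with one live channel in each layer. Let the weights along this chain be $\sqrt m\,a$ in layer one, $ma$ in the later layers, and $\sqrt m\,q$ at the output. Then
$$Q-J_*=(1-qa^L)^2+\lambda(q^2+La^2/m).$$
The gradient flow preserves this form. With $r=(1-qa^L)/\lambda$, it reads
$$\dot a=rqa^{L-1}-a/m,\qquad\dot q=ra^L-q.$$
Start at $(a,q)=(1,0)$, so that $\|\theta(0)\|^2=L$. For fixed $T$ we may take $m$ arbitrarily large, so by continuous dependence it suffices to treat $1/m=0$.

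In that system $0\le qa^L<1$, because the derivative of $qa^L$ is $-1$ when $qa^L=1$. Moreover $a^2=1+q^2+2I$, where $I=\int_0^tq^2$. Hence $I'\le a^{-2L}\le(1+2I)^{-L}$, and $I(T)=O(T^{1/(L+1)})$.

Finally, $0<r\le ra^L=\dot q+q$, and energy dissipation gives $\int_0^\infty\dot q^2\le1/(2\lambda)$. Therefore $\int_0^T(\lambda^2r^2+\lambda q^2)=O(T^{1/(L+1)})$. ∎

## C A Lemma on Tails

From now on, $\beta=\frac12-\gamma$.

**Lemma 2.** *Let $\xi$ have tail index $\gamma$. Suppose that $\zeta(t)<\omega$ and $\dot\zeta\sim\mu_1(\zeta)$. Then*
$$t\mu_0(\zeta)\to1-\gamma,\qquad t\,\mu_1(\zeta)^2/\mu_2(\zeta)\to\beta.$$
*The excess $\xi-\zeta$, conditioned to be positive and divided by its mean, converges in law to $G_\gamma$.*

*Proof.* Since $\mu_1>0$ below $\omega$, we have $\zeta\to\omega$. Recall that $\mu_0'=-\varphi$, $\mu_1'=-\mu_0$ and $\mu_2'=-2\mu_1$. By (2), $\frac d{dt}(1/\mu_0)\to1/(1-\gamma)$, which is the first limit.

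It follows that $t\frac d{dt}\log\mu_1\to\gamma-1<-\frac12$. Hence $t\mu_1^2\to0$, and
$$\frac d{dt}(t\mu_1^2)\sim(2\gamma-1)\mu_1^2,\qquad\frac d{dt}\mu_2\sim-2\mu_1^2.$$
Since also $\mu_2\to0$, l'Hôpital's rule gives the second limit.

The last assertion is classical [13], and we include the short argument. The mean excess $e=\mu_1/\mu_0$ satisfies $e'\to g:=\gamma/(1-\gamma)$ and $\varphi/\mu_0=(1+e')/e$. If $\omega<\infty$, then $e\le\omega-\zeta$, so $g\le0$ and $e=(|g|+o(1))(\omega-\zeta)$.

Fix $x\ge0$ with $1+gx>0$. Then eventually $\zeta+xe(\zeta)<\omega$, and $e(\zeta+se(\zeta))/e(\zeta)\to1+gs$ uniformly for $s\in[0,x]$. Therefore
$$\frac{\mu_0(\zeta+xe(\zeta))}{\mu_0(\zeta)}\to\exp\Big(-\int_0^x\frac{1+g}{1+gs}\,ds\Big),$$
which is the tail of $G_\gamma$. ∎

## D Proofs for Theorem 3 and Corollary 1

### D.1 Theorem 3

Let $n$ be the live fraction, $S=\|w\|^2$, $U=\|u\|^2$ and $P=M^2/S$. By Cauchy–Schwarz, $P\le n$.

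**Step 0: reduction.** Label each channel by $\xi=|w(0)|$. While it is live, (3) is solved by
$$|w|=a(\xi-\zeta),\qquad u=k|w|+q,$$
where $(a,\zeta,k,q)$ starts at $(1,0,0,0)$ and satisfies
$$\dot a=rka,\qquad a\dot\zeta=M-rq,\qquad\dot k=r(1-k^2)-k,\qquad\dot q=kM-(1+rk)q.\tag{10}$$
The live labels are those above $\bar\zeta(t)=\max_{s\le t}\zeta(s)$, and $F=kS+qM$. As $\varphi$ is bounded, $M$ and $S$ are locally Lipschitz functions of $(a,\zeta,\bar\zeta)$. Picard iteration gives a unique local solution. Differentiating,
$$\dot M=rkM+n(rq-M),\qquad\dot S=2rF-2M^2,\qquad\dot F=rS-F+\int_{\rm live}u(ru-M).\tag{11}$$
Also $\dot Q=-2\lambda\|\dot\theta\|^2$, so $M$ and $U$ are bounded.

While $r\ge0$, the quantities $k,q,u,F$ are nonnegative. At a first time with $F=1$, (11) would give $\dot F\le-1$, which is impossible. Thus $0<r\le1/\lambda$. It follows that $0\le k\le k_0$, where $k_0\in(0,1)$ solves $1-k_0^2=\lambda k_0$. These bounds give global existence. They also give $\dot M\ge-nM$, so $M>0$ and $\bar\zeta<\omega$ at all times.

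Define $\bar q$ by $\dot{\bar q}=kM-\bar q$ and $\bar q(0)=0$. The difference $u-k|w|$ equals $q$ while a channel is live, and decays at unit rate afterwards. Hence every channel satisfies
$$0\le u-k|w|\le\bar q.\tag{12}$$

**Step 1: $n\to0$.** Otherwise $\bar\zeta\le\zeta_1$ at all times, for some $\zeta_1$ with $\mu_1(\zeta_1)>0$. Then $M\ge a\mu_1(\zeta_1)$, so $a$ is bounded and $\int_0^\infty rk<\infty$. From $k\dot k\le rk-k^2$ we get $\int_0^\infty k^2<\infty$, and therefore $\bar q\to0$. Since $a\ge1$, (10) gives $\dot\zeta\ge\mu_1(\zeta_1)-o(1)$. This contradicts $\zeta\le\zeta_1$.

**Step 2: $S\to\infty$.** The ratio $\vartheta=\bar q/M$ satisfies
$$\dot\vartheta\le k-(1-n)\vartheta,\tag{13}$$
so it is bounded. Also $kS\le F\le S(k+\vartheta P)$ and $P\to0$.

Fix $A>0$, and set $V=\log\big(S(1-k^2)\big)+\epsilon k$ with $0<\epsilon\le1$. By (10) and (11),
$$\dot V\ge2k^2-2P+\epsilon\dot k.$$
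Since $(1-k^2)/\lambda\ge k_0$, we have $\dot k\ge k_0(1-F)-k$. At times when $S\le A$, it follows that
$$\dot V\ge2k^2-\epsilon(k_0A+1)k+\epsilon k_0-o(1)\ge\epsilon k_0-\frac{\epsilon^2(k_0A+1)^2}{8}-o(1).$$
For small $\epsilon$, the right side eventually exceeds a positive constant.

Now $|V-\log S|\le C_0:=1-\log(1-k_0^2)$, which does not depend on $A$ or $\epsilon$. At late times, $V$ therefore increases at a fixed positive rate whenever $V\le\log A-C_0$. Thus $\liminf\log S\ge\log A-2C_0$. Since $A$ was arbitrary, $S\to\infty$.

**Step 3: ripening.** We now have $kS\le1$ and $\dot S/S\to0$. By (13), eventually $\frac d{dt}(\vartheta S)\le1-\frac12\vartheta S$. So $\vartheta S$ is bounded and $\vartheta\to0$. In particular, at late times the force $ru$ on a dead channel is below the $\ell_1$ threshold $M$.

By (10), $\dot\zeta\sim M/a>0$. Since $n$ is positive and tends to zero, $\bar\zeta$ is not eventually constant. Hence $\zeta=\bar\zeta$ from some time on. Then $M=a\mu_1(\zeta)$, $S=a^2\mu_2(\zeta)$ and $\dot\zeta\sim\mu_1(\zeta)$. Lemma 2 proves ripening and gives $tP\to\beta$.

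**Step 4: constants.** By (11), $\lambda\dot r\le C_2-rS$ for some constant $C_2$. Hence
$$\frac d{dt}(rS)\le\frac{S(C_2-rS)}{\lambda}+o(1)\,rS,$$
so $rS$ is bounded and $1-F=O(1/S)$.

Since $\bar qM=\vartheta SP\to0$, we get $kS\to1$. Since $S\bar q^{\,2}=(\vartheta S)^2P\to0$, (12) gives $\sqrt{US}=kS+o(1)\to1$.

Let $Y=S-U$, so that $Y\sim S$. By (9), $\dot Y=2U-2PS$. Therefore $X=Y^2/t$ satisfies
$$t\dot X=4+o(1)-(1+4\beta+o(1))X.$$
It follows that $X\to4/(1+4\beta)=4/(3-4\gamma)$, which is the stated asymptotic for $S$. Finally,
$$\frac{Q-J_*}{\lambda}=PS+U+O(S^{-2})\sim\Big(\frac{2\beta}{\sqrt{3-4\gamma}}+\frac{\sqrt{3-4\gamma}}2\Big)t^{-1/2}=\frac{5-8\gamma}{2\sqrt{3-4\gamma}}\,t^{-1/2}.\qquad∎$$

### D.2 Corollary 1

Kernels never change sign. The prediction on $x$ is $F_+A_++F_-A_-$, where $F_\pm=\int_{\pm w>0}u|w|$.

For (1), let $S_\pm=\int_{\pm w>0}w^2$. Step 4 gives $F_\pm=S_\pm/S+o(1)$. The ratio of the initial densities at $-\xi$ and $\xi$ is $e^{-2\varepsilon\xi}$. For $\varepsilon>0$, this gives $S_-/S_+\le e^{-2\varepsilon\bar\zeta}\to0$. The other two cases follow by symmetry.

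For (2), the initial magnitudes are almost surely distinct. System (10) is smooth between the finitely many death times, and the estimates of Step 0 remain valid. The largest channel survives because $M>0$. If the second largest also survived, Step 1 would give a contradiction, with $\zeta_1$ equal to its initial magnitude.

The remaining channel obeys
$$\tfrac d{dt}|w|=ru-|w|/m,\qquad\dot u=r|w|-u.$$
This is a bounded gradient trajectory in the nonnegative quadrant. The only equilibria there are the origin and the point where $r=m^{-1/2}$, so it converges to one of them.

Near the origin, $r>m^{-1/2}$ because $m>\lambda^2$. There,
$$\tfrac d{dt}\big(\sqrt m\,|w|+u\big)=(r-m^{-1/2})\big(|w|+\sqrt m\,u\big)>0.$$
So the limit is the other equilibrium, where $F=1-\lambda/\sqrt m$. By symmetry, the surviving sign is uniformly distributed. ∎

## E Proof for Theorem 4

**Step 0: reduction.** Equation (5) is solved by $v=a_\ell(\xi-\zeta_\ell)_+$, where $\xi$ has law $p_\ell(0)$ and
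$$\dot a_\ell=\kappa_\ell a_\ell,\qquad\dot\zeta_\ell=M_\ell/a_\ell=\mu_1(\zeta_\ell),\qquad a_\ell(0)=1,\quad\zeta_\ell(0)=0.$$
The functions $\mu_j$ are those of layer $\ell$. The equation for $\zeta_\ell$ is autonomous and Lipschitz, so its solution is global and stays below $\omega$. Lemma 2 proves ripening, once we know that $a_\ell$ exists for all time.

The functions $P_\ell(t)=M_\ell^2/S_\ell=\mu_1^2/\mu_2\le1$ are thus determined in advance. They satisfy $tP_\ell\to\beta$, and they are unchanged when the initial features are rescaled.

Put $s_\ell=\log S_\ell$, so that $s_0=0$, and write $(\Delta s)_\ell=s_{\ell+1}-2s_\ell+s_{\ell-1}$. Then
$$\dot s_\ell=2P_{\ell+1}e^{(\Delta s)_\ell}-2P_\ell\quad(\ell<L),\qquad\dot s_L=\frac{2e^{s_{L-1}}}{(\lambda+e^{s_L})^2}-2P_L.\tag{14}$$
We use Kamke's comparison theorem [16]. For a locally Lipschitz system in which each component of the vector field is nondecreasing in the other coordinates, a subsolution that starts below a supersolution stays below it. System (14) has this property.

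Let $\phi_\ell=\ell(L+1-\ell)/2$, so that $\Delta\phi=-1$ and $\phi_0=\phi_{L+1}=0$. For every $A\ge0$, the function $(A+4t)\phi$ is a supersolution. Since also $\dot s_\ell\ge-2$, the solution is global.

**Step 1: asymptotics when $\liminf S_L>0$.** Let $\sigma_\ell=\ell/(L+1)$. Define $b_0=0$ and
$$e^{b_{\ell+1}-b_\ell}=\frac{\pi_\ell}{(\beta\pi_0\cdots\pi_L)^{1/(L+1)}}\qquad(0\le\ell\le L).$$
Then $e^{b_{L+1}}=1/\beta$ and $2\beta e^{(\Delta b)_\ell}=2\beta+\sigma_\ell$.

Set $y_\ell=s_\ell-\sigma_\ell\log t-b_\ell$ for $\ell\in[L]$, and $y_0=y_{L+1}=0$. System (14) becomes
$$t\dot y_\ell=(2\beta+\sigma_\ell)\big(\chi_\ell e^{(\Delta y)_\ell}-1\big)+o(1).$$
Here $\chi_\ell=tP_{\ell+1}/\beta\to1$ for $\ell<L$, and $\chi_L=(1+\lambda/S_L)^{-2}\le1$.

Let $Y^+$ and $Y^-$ be the maximum and minimum of $y_\ell/\phi_\ell$ over $\ell\in[L]$. At a maximizing index, $(\Delta y)_\ell\le-Y^+$. Hence, for each $\epsilon>0$, we have $t\dot Y^+\le-c_\epsilon<0$ at almost every late time with $Y^+\ge\epsilon$. Since $\int dt/t$ diverges, $\limsup Y^+\le0$.

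At a minimizing index, $(\Delta y)_\ell\ge-Y^-$. The same argument gives
$$\liminf Y^-\ge\log\liminf\chi_L>-\infty.$$
Thus $S_L\to\infty$ and $\chi_L\to1$. The last display now gives $\liminf Y^-\ge0$, so $y\to0$. Consequently
$$\frac{M_\ell^2}{S_{\ell-1}}\sim\beta e^{b_\ell-b_{\ell-1}}t^{-L/(L+1)},\qquad\frac1{\lambda+S_L}\sim\beta e^{b_{L+1}-b_L}t^{-L/(L+1)}.$$
Summing these terms in (4) gives the formula in (1).

**Step 2: each hypothesis in (1) implies $\liminf S_L>0$.** Along (5),
$$\dot{\mathcal Q}=-2\lambda\sum_\ell S_{\ell-1}^{-1}\int\dot v^2\,dp_\ell\le0.$$
If $\mathcal Q(p(0))<J(0)=J_*+1$, then $\lambda/(\lambda+S_L)$ stays bounded away from $1$, as required.

Suppose instead that $2\gamma(L-1)>-1$, or equivalently $2\beta(L-1)<L$. Choose $\nu>2\beta$ with $\nu(L-1)<L$, and consider
$$\underline s_\ell=-\ell\Big(\frac\nu L\log t+B\Big).$$
At $\underline s$, the right side of (14) is $o(1/t)$ for $\ell<L$, and is eventually at least $-\nu/t$ for $\ell=L$. So $\underline s$ is a subsolution after some time $t_0$ that does not depend on $B$. For large $B$, it lies below $s$ at $t_0$.

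It follows that $tS_{L-1}\to\infty$. By (14), $t\dot s_L\ge1$ at all late times with $S_L\le1$. Hence $\liminf S_L\ge1$.

**Step 3: collapse.** Under the hypothesis of (2), we have $L\ge2$, and we can choose $\nu$ with $L/(L-1)<\nu<2\beta$. Choose $A$ with $2\beta(1-e^{-A})>\nu$, and set
$$\bar s_\ell=-\frac{\ell\nu}L\log t+\frac{A\ell(L-\ell)}2.$$
Evaluate the right side of (14) at $\bar s$ and multiply it by $t$. For $\ell<L$, the limit is $2\beta(e^{-A}-1)<-\nu$. For $\ell=L$, the limit is $-2\beta<-\nu$, because $te^{\bar s_{L-1}}\to0$. Thus $\bar s$ is a supersolution after some time $t_0>0$, and $t_0$ does not depend on the initial scale.

For large $B$, the function $\ell(2t-B)$ is a supersolution on $[0,t_0]$, since the right side of (14) is at most $2$ there. It also lies below $\bar s$ at $t_0$. If the initial features are small enough that $s_\ell(0)\le-\ell B$ for all $\ell$, comparison on both time intervals gives $S_L\le t^{-\nu}$ for $t\ge t_0$. Therefore $F=S_L/(\lambda+S_L)\to0$. ∎
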